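# A Five-World Proof of the Expressivity Theorem for Multi-Agent Global and Local Announcement Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the expressivity theorem of Belardinelli, van Ditmarsch and van der Hoek: with at least two agents, *global and local announcement logic* (GLAL) is strictly more expressive than both epistemic logic and public announcement logic, each with common knowledge. The separation uses one model with five worlds and one update, and it relies on no earlier result. The theorem fails for one agent, and in models with at most four worlds GLAL distinguishes no more worlds than epistemic logic does. We also shorten the proof that $\pm$-bisimulations preserve GLAL formulas. Finally, we correct the original decidability claim: with at least two agents and infinitely many atoms, satisfiability in GLAL is undecidable.

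## 1 Introduction

In this paper we revisit the logic GLAL of Belardinelli, van Ditmarsch and van der Hoek [4], in which the effect of an announcement depends on the world where it is made. Their main theorem states that GLAL is strictly more expressive than epistemic logic with common knowledge [4, Theorem 6]. They state the same for public announcement logic (PAL) with common knowledge [4, Corollary 7].

The original argument is already brief. It takes two models with six worlds in all, exhibits a bisimulation between them, invokes the invariance of epistemic logic under bisimulation, and computes an update of each model.

Our argument takes place in a single model, in which agent $a$ never knows whether $p$ and every other agent always does. There, epistemic formulas can express only $\bot$, $\top$, $p$ and $\neg p$. One update then shows that $[p]_aK_bK_ap$ distinguishes two $p$-worlds. This proves the theorem whenever there are at least two agents, which is exactly when it holds.

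The same model closes a gap in the comparison with PAL. In [4] that comparison is derived from the equal expressivity of PAL and epistemic logic, which fails in the presence of common knowledge (see [3, Section 7.2] and [8, Chapter 8]). Here, the separation from PAL is one more case of the induction.

**Related Work.** The closest work is [4], which contains the only earlier proof that we know. We owe to it the idea behind the separating formula: a second agent may consider possible an equivalence class that the announcement has left untouched. The translation of PAL into GLAL is also from [4]. Our induction is a very simple instance of the reasoning behind bisimulation invariance [6], and we give it in full. Li [9] proves failure of bisimulation invariance, and undecidability, for a related logic of local link deletion on arbitrary directed graphs.

The two supplementary results also use known ideas. Our description of $\pm$-bisimulations identifies them with the correspondences of equality-free model theory [7]. The undecidability proof marks worlds as in memory logics [2], and does so by changing a relation, as in [1, 9]. Its grid condition is a standard one, found for instance in [10].

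**Schema of the paper.** Section 2 recalls the logic and presents the five-world model. Section 3 proves the main theorem. Sections 4 and 5 concern bisimulations and satisfiability, and Section 6 concludes. The appendix contains the proofs of the supplementary results, on which the main theorem does not depend.

## 2 Global and Local Announcements

In this section we recall the definitions of [4] and work out our example.

**Syntax.** Fix a non-empty set $AP$ of atoms and a finite non-empty set $Ag$ of agents.

**Definition 1 (GLAL).** For $p\in AP$ and $A\subseteq Ag$, formulas are generated by
$$\psi ::= p \mid \neg\psi \mid \psi\wedge\psi \mid C_A\psi \mid [\psi]^+_A\psi \mid [\psi]^-_A\psi .$$

We write $K_a$ for $C_{\{a\}}$. *Epistemic* formulas are those without announcements. The formulas of *PAL* have a single announcement operator $[\phi]\psi$ in place of the two above. Thus both languages include common knowledge.

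**Semantics.** A *model* $\mathcal M=\langle W,\{R_a\}_{a\in Ag},V\rangle$ consists of a set $W$ of worlds, equivalence relations $R_a$ on $W$, and an assignment $V:AP\to 2^W$. Let $R^C_A$ be the reflexive and transitive closure of $\bigcup_{a\in A}R_a$. For an equivalence relation $Q$, we write $Q(w)$ for the class of $w$. The *component* of $w$ is the restriction of $\mathcal M$ to $R^C_{Ag}(w)$.

**Definition 2 (Satisfaction).** Atoms and connectives are interpreted as usual, and $[\![\phi]\!]$ is the set of worlds satisfying $\phi$. Further, for either sign $\pm$:

- $(\mathcal M,w)\models C_A\phi$ iff $R^C_A(w)\subseteq[\![\phi]\!]$;
- $(\mathcal M,w)\models[\phi]^\pm_A\psi$ iff $(\mathcal M,w)\models\phi$ implies $(\mathcal M^\pm_{(w,\phi,A)},w)\models\psi$.

The *refinement* $\mathcal M^\pm_{(w,\phi,A)}$ has the worlds and assignment of $\mathcal M$. Put $Q_a=R_a$ for the sign $-$, and $Q_a=R^C_A$ for the sign $+$. The refined relations are given by
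$$R^\pm_a(u,v)\iff R_a(u,v)\text{ and, if }a\in A\text{ and }Q_a(w,u),\text{ then }u,v\text{ agree on }\phi\text{ in }\mathcal M. \tag{1}$$

In words, for each $a\in A$, the $a$-classes inside $Q_a(w)$ are cut along $[\![\phi]\!]$. For $A=\{a\}$ both signs cut only the class $R_a(w)$, and we write $[\phi]_a$.

In PAL, $(\mathcal M,w)\models[\phi]\psi$ iff $(\mathcal M,w)\models\phi$ implies $(\mathcal M_\phi,w)\models\psi$, where $\mathcal M_\phi$ is the restriction of $\mathcal M$ to $[\![\phi]\!]$.

Formulas are *equivalent* if they hold at the same worlds of every model. One logic is *strictly more expressive* than another if it has an equivalent of each formula of the other, but not conversely.

**Example 1.** Let $a,b$ be distinct agents and $p$ an atom. The model $\mathcal N$ has worlds $W=\{1,2,3,4,5\}$, and:

- $p$ is true exactly on $P=\{2,3,4\}$;
- the $a$-classes are $\{1,2\}$ and $\{3,4,5\}$;
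- the $b$-classes are $\{2,3\}$ and singletons.

All other atoms are false everywhere, and all other agents have the identity relation.
$$\underset{\neg p}{1}\ \overset{a}{\longleftrightarrow}\ \underset{p}{2}\ \overset{b}{\longleftrightarrow}\ \underset{p}{3}\ \overset{a}{\longleftrightarrow}\ \underset{p}{4}\ \overset{a}{\longleftrightarrow}\ \underset{\neg p}{5}$$

Announcing $p$ to $a$, whether at 3 or at 4, cuts off world 5 and changes nothing else. Afterwards $K_ap$ holds exactly at 3 and 4. Since $R_b(4)=\{4\}$ and $R_b(3)=\{2,3\}$, the formula
$$\chi:=[p]_aK_bK_ap$$
is true at 4 and false at 3 in $\mathcal N$.

## 3 Separating GLAL from Epistemic Logic and PAL

We now show that neither epistemic logic nor PAL distinguishes worlds 3 and 4.

**Theorem 1.** *With at least two agents, GLAL is strictly more expressive than epistemic logic with common knowledge.*

**Proof.** Epistemic formulas belong to GLAL, so it suffices to show that none is equivalent to $\chi$. We claim that in $\mathcal N$ every epistemic formula defines one of the four sets
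$$\emptyset,\qquad P,\qquad W\setminus P,\qquad W.$$
This holds for atoms and is preserved by $\neg$ and $\wedge$. Suppose that it holds for $\phi$.

- If $a\notin A$, no $R^C_A$-class meets both $P$ and $W\setminus P$. Hence $[\![C_A\phi]\!]=[\![\phi]\!]$.
- If $a\in A$, every $R^C_A$-class meets both. Hence $[\![C_A\phi]\!]$ is $W$ if $[\![\phi]\!]=W$, and is empty otherwise.

None of the four sets separates 3 from 4, whereas $\chi$ does. ∎

To compare GLAL with PAL we also need an embedding. Let $tr(\psi)$ result from a PAL formula $\psi$ by giving every announcement the superscript $+$ and the subscript $Ag$.

**Proposition 2.** *Every PAL formula $\psi$ is equivalent to $tr(\psi)$.*

**Proof.** We show by induction on $\psi$ that, whenever $w$ has the same component $Z$ in $\mathcal M$ and $\mathcal M'$,
$$(\mathcal M,w)\models\psi\iff(\mathcal M',w)\models tr(\psi).$$
Atoms, connectives and $C_A$ are immediate. For $[\phi]\theta$, the induction hypothesis says that $\phi$ in $\mathcal M$ and $tr(\phi)$ in $\mathcal M'$ hold on the same subset $X$ of $Z$. If $w\notin X$, both sides are true.

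Let $w\in X$. For every agent $c$, each $v\in X$ has the $c$-class $R_c(v)\cap X$ both in $\mathcal M_\phi$ and in $\mathcal M'^{+}_{(w,tr(\phi),Ag)}$. So $w$ has the same component in these two models, and the induction hypothesis for $\theta$ applies. Taking $\mathcal M'=\mathcal M$ gives the proposition. ∎

**Corollary 3.** *With at least two agents, GLAL is strictly more expressive than PAL with common knowledge.*

**Proof.** By Proposition 2, it suffices to add the case $[\phi]\psi$ to the induction in Theorem 1. If $[\![\phi]\!]=\emptyset$, this formula defines $W$. If $[\![\phi]\!]=W$, it defines $[\![\psi]\!]$.

Otherwise $[\![\phi]\!]$ is $P$ or $W\setminus P$, so all worlds of $\mathcal N_\phi$ satisfy the same atoms. In such a model every PAL formula holds everywhere or nowhere: inductively, $C_A\theta$ has the value of $\theta$, and $[\theta]\theta'$ has that of $\theta\to\theta'$. Hence in $\mathcal N$ the formula $[\phi]\psi$ defines $W$ or $W\setminus[\![\phi]\!]$. ∎

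**Discussion: Distributed knowledge.** For non-empty $A$, let $D_A$ be the knowledge operator of $\bigcap_{c\in A}R_c$. If $A=\{a\}$, this is $K_a$. Otherwise no class of this relation in $\mathcal N$ meets both $P$ and its complement, so $D_A$ fixes each of the four sets. Thus $\chi$ has no equivalent in epistemic logic with common and distributed knowledge. This gives [4, Theorem 9] for two or more agents.

**Discussion: Size of the example.** Two agents are necessary. Suppose that $Ag=\{a\}$. The formulas $C_\emptyset\psi$ and $[\phi]^\pm_\emptyset\psi$ are equivalent to $\psi$ and $\phi\to\psi$, and every other announcement amounts to $[\phi]^+_{Ag}$. By Proposition 2, each GLAL formula is then equivalent to a PAL formula whose only knowledge operator is $K_a$. Plaza [11] showed that every PAL formula with only individual knowledge operators has an epistemic equivalent.

Five worlds are necessary too, in the following sense.

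**Proposition 4.** *In a model with at most four worlds, worlds that satisfy the same epistemic formulas satisfy the same GLAL formulas.*

Truth at a world depends only on its component. By taking disjoint unions, Proposition 4 therefore also rules out a separating pair of models with at most four worlds in all.

## 4 Bisimulations

In this section we turn to the preservation result [4, Theorem 8]. For $A\subseteq Ag$, write $R_A(w,v)$ when $\{a\mid R_a(w,v)\}=A$.

**Definition 3 ($\pm$-Simulation [4]).** A relation $S\subseteq W\times W'$ is a *$\pm$-simulation* from $\mathcal M$ to $\mathcal M'$ if, whenever $S(w,w')$:

- **Atoms.** The worlds $w$ and $w'$ satisfy the same atoms.
- **Forth.** For all $A\subseteq Ag$, if $R_A(w,v)$, then some $v'$ satisfies $R'_A(w',v')$ and $S(v,v')$.
- **Reach.** For all $a\in Ag$ and $(v,v')\in S$, we have $R_a(w,v)$ iff $R'_a(w',v')$.

It is a *$\pm$-bisimulation* if its converse is a $\pm$-simulation too.

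**Theorem 5.** *Let $B$ be a $\pm$-bisimulation between $\mathcal M$ and $\mathcal M'$ with $B(s,s')$. Then $s$ and $s'$ satisfy the same GLAL formulas. Moreover, $B$ has domain $W$ and range $W'$, and it is a $\pm$-bisimulation between $\mathcal M^\pm_{(s,\theta,A)}$ and $\mathcal M'^{\pm}_{(s',\theta,A)}$ for all $\theta$, $A$ and either sign.*

Much of the original proof is a case analysis that verifies **Forth** after a refinement. We avoid it by observing that, given **Reach**, condition **Forth** says only that every world has a partner. Refinements cannot affect this.

## 5 Satisfiability

Theorem 11 of [4] asserts, with a sketch of proof, that satisfiability in GLAL is decidable. In general this is false.

**Theorem 6.** *With at least two agents and a countably infinite set of atoms, the satisfiability problem for GLAL is undecidable.*

The reason is visible in Example 1. The announcement makes $K_ap$ true only within the current $a$-class, and so marks that class. A formula can then test whether a path returns to the mark, which is enough to describe a grid.

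## 6 Conclusions

For two or more agents, we separated GLAL from epistemic logic and from PAL, both with common knowledge, by a model in which these logics define only four sets. We also shortened the proof of preservation under $\pm$-bisimulation and corrected the decidability claim. We did not treat the validities or the model checking result of [4]. In view of Theorem 6, a natural next step is to identify decidable fragments of GLAL that still express $\chi$.

## Appendix with Proofs

**Proof (Proposition 4).** Write $u\equiv v$ if $u$ and $v$ satisfy the same epistemic formulas, and call the $\equiv$-classes *types*. In a finite model each type is definable by an epistemic formula. Hence, for every agent $c$,
$$u\equiv v\ \text{ implies that }R_c(u)\text{ and }R_c(v)\text{ meet the same types.} \tag{2}$$
Call a class of an agent *mixed* if it meets at least two types.

*Case 1: some mixed class is not a union of types.* This class contains worlds $x\not\equiv y$ and omits some $x'\equiv x$. By (2), the same agent's class of $x'$ contains some $y'\equiv y$. So the model has exactly four worlds, and its types are $\{x,x'\}$ and $\{y,y'\}$.

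By (2) again, the classes of any one agent are all mixed or all unmixed. Her partition is therefore $\{W\}$, or two mixed pairs, or a refinement of the partition into types. The permutation $(x\,x')(y\,y')$ preserves each of these, as well as the assignment. It is thus an automorphism, and the result follows.

*Case 2: every mixed class is a union of types.* Keep $W$, $V$ and the partition into types fixed, and call any model with this property *tame*. In a tame model, if $u\equiv v$ and $A\subseteq Ag$, then
$$R^C_A(u)=R^C_A(v),\ \text{ or both classes lie within the type of }u. \tag{3}$$
Indeed, a path can leave that type only through a mixed class, and this class contains both $u$ and $v$.

We show by induction that every formula defines a union of types in every tame model. Atoms and connectives are clear, and $C_A$ follows from (3). Consider $[\theta]^\pm_A\psi$ and $u\equiv v$. Since $[\![\theta]\!]$ is a union of types, cutting along it leaves unmixed classes intact and divides mixed classes into unions of types. Hence the refinements at $u$ and $v$ are tame. They are equal by (3), applied to each relation $Q_c$ in (1). The induction hypotheses for $\theta$ and $\psi$ now show that $u$ and $v$ agree on $[\theta]^\pm_A\psi$. ∎

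**Proof (Theorem 5).** Each pair $(w,v)$ lies in $R_A$ for exactly one $A$, possibly empty. So a non-empty relation with **Reach** satisfies **Forth** iff its domain is $W$. Consequently, a non-empty relation is a $\pm$-bisimulation iff it has domain $W$ and range $W'$ and satisfies **Atoms** and **Reach**.

Below, $u',v',w'$ denote arbitrary $B$-partners of $u,v,w$. For $A\neq\emptyset$,
$$R^C_A(u,v)\iff R'^{C}_A(u',v'). \tag{4}$$
To see this, take a path on either side, of positive length by reflexivity. Choose partners for its inner worlds and apply **Reach**.

Suppose that all partners agree on $\theta$. By **Reach** and (4), the right-hand side of (1), taken for $\theta$, holds of $w,u,v$ iff it holds of $w',u',v'$. So $B$ satisfies **Reach** between $\mathcal M^\pm_{(w,\theta,A)}$ and $\mathcal M'^{\pm}_{(w',\theta,A)}$. Worlds and assignments are unchanged, so $B$ is a $\pm$-bisimulation between these refinements.

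It remains to show that partners agree on every formula. We use induction, for all models and $\pm$-bisimulations at once. Atoms, connectives and $C_\emptyset$ are immediate. The other operators $C_A$ follow from (4), as every world has a partner. For $[\theta]^\pm_A\psi$, partners agree on $\theta$ by induction. The preceding paragraph then lets us apply the induction hypothesis for $\psi$ to the refinements. ∎

**Proof (Theorem 6).** Let $e_1=(1,0)$ and $e_2=(0,1)$. Given a finite set $T$ and relations $H_1,H_2\subseteq T^2$, a *tiling* is a map $\tau:\mathbb N^2\to T$ with $(\tau(z),\tau(z+e_i))\in H_i$ for all $z$ and $i=1,2$. It is undecidable whether a tiling exists [5]. (The versions for $\mathbb N^2$ and $\mathbb Z^2$ are equivalent by compactness.)

Take distinct agents $a,b$. Regard the elements of $T$ as atoms, take further atoms $q_0,q_1,q_2$, and put $\mu=q_0\vee q_1\vee q_2$. Call the $q_0$-worlds *nodes*. For nodes $x,y$ and $i=1,2$, write $x\to_i y$ if some $q_i$-world $v$ satisfies $R_a(x,v)$ and $R_b(v,y)$. At a node, the operators
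$$\Box_i\phi:=K_a(q_i\to K_b(q_0\to\phi)),\qquad \overline\Box_i\phi:=K_b(q_i\to K_a(q_0\to\phi))$$
quantify over $\to_i$-successors and $\to_i$-predecessors respectively. Let $\Diamond_i$ and $\overline\Diamond_i$ be their duals. Announcing $\mu$ to $a$ cuts no link between $\mu$-worlds, so it leaves both relations $\to_i$ unchanged. Define
$$\begin{aligned}
\alpha&:=\neg K_a\mu\wedge\Diamond_1\top\wedge\Diamond_2\top,\\
\beta&:=[\mu]_a\,\overline\Box_1\Box_2\Box_1\overline\Diamond_2K_a\mu,\\
\gamma&:=\Big(\bigvee_{t\in T}t\Big)\wedge\bigwedge_{i=1,2}\ \bigwedge_{(t,t')\in T^2\setminus H_i}(t\to\Box_i\neg t'),\\
\Phi&:=q_0\wedge C_{\{a,b\}}\big(q_0\to(\alpha\wedge\beta\wedge\gamma)\big).
\end{aligned}$$
We show that $\Phi$ is satisfiable iff a tiling exists.

Suppose that $\Phi$ holds at $w$, and consider only nodes in $R^C_{\{a,b\}}(w)$. We claim that
$$x\to_1y\ \text{ and }\ x\to_2x'\to_1y'\quad\text{imply}\quad y\to_2y'. \tag{5}$$
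By $\beta$ at $y$, some node $u$ with $u\to_2y'$ satisfies $K_a\mu$ after the announcement at $y$. By $\alpha$, it did not do so before. Its $a$-class was therefore cut, so $R_a(y,u)$ holds in the original model. This gives $y\to_2y'$.

Using $\alpha$, choose a column $w=x_{0,0}\to_2x_{0,1}\to_2\cdots$ and, for each $n$, a row $x_{0,n}\to_1x_{1,n}\to_1\cdots$. By (5) and induction on $m$, we have $x_{m,n}\to_2x_{m,n+1}$ for all $m,n$. By $\gamma$, choosing $\tau(m,n)\in T$ true at $x_{m,n}$ yields a tiling.

Conversely, let $\tau$ be a tiling. Take $W=\mathbb N^2\times\{0,1,2,3\}$. The atoms true at $(z,k)$ are $\tau(z)$ and, if $k\le2$, the atom $q_k$. With $e_0=e_3=(0,0)$, put
$$R_a\big((z,k),(z',k')\big)\iff z=z',\qquad R_b\big((z,k),(z',k')\big)\iff z+e_k=z'+e_{k'},$$
and give the other agents the identity relation.

Then $(z,0)\to_i(z',0)$ iff $z'=z+e_i$, and every $a$-class contains a $\neg\mu$-world. So $\alpha$ and $\gamma$ hold at every node. Starting from $(z,0)$, the operators $\overline\Box_1\Box_2\Box_1$ can lead only to $(z+e_2,0)$. Its $\to_2$-predecessor is $(z,0)$, which satisfies $K_a\mu$ after the announcement. Hence $\beta$ holds too, and every node satisfies $\Phi$. ∎
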